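# THE DOUGLAS–GUNN ALGORITHM FOR THE HEAT EQUATION ON CONVEX DOMAINS: STABILITY IN THREE VARIABLES, INSTABILITY IN FOUR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Douglas–Gunn splitting of the Dirichlet Laplacian into one-dimensional operators, the space variables being kept continuous. On every convex open subset of $\mathbb R^3$, each step is a contraction in an explicit Hilbert norm, for every time step and every relaxation parameter $0<\omega\le2$. No commutativity is needed. For bounded convex domains we deduce convergence to sufficiently regular solutions of the heat equation, with error estimates when $\omega<2$. For smooth uniformly convex domains and smooth data, the iterates with a fixed step converge to the stationary solution. In four or more variables, the algorithm is exponentially unstable on a suitable half-space, for every time step.

---

Let $\Omega$ be a convex open subset of $\mathbb R^d$. We write $-\Delta=A=A_1+\dots+A_d$, where $A_j=-\partial^2/\partial x_j^2$ with Dirichlet conditions, and we wish to solve

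$$\frac{du}{dt}+Au=f \tag{1}$$

and the stationary problem

$$A\bar u=f. \tag{2}$$

The algorithm of Douglas and Gunn [4] is

$$(I+\lambda A_1)\cdots(I+\lambda A_d)(u^{n+1}-u^n)=\omega\lambda\,(f^n-Au^n). \tag{3}$$

Its time step is $\omega\lambda$, and it requires only the solution of two-point boundary value problems. For $d=3$, the choice $\omega=1$ gives the scheme of Douglas–Rachford [5], and $\omega=2$ that of Douglas [3].

For two operators, Lions and Mercier [11] established three properties: unconditional stability, convergence to a stationary solution for fixed $\lambda$ (under supplementary assumptions when $\omega=2$), and convergence to the solution of the evolution equation as $\lambda\to0$. Their proofs rest on monotonicity, and therefore apply on any plane domain. In [11, § 1.3.4] they point to (3) with three operators as a case where convergence appears hard to prove.

Later work indicates that monotonicity alone is not the right tool. Ryu [14] showed that a sum of three general maximal monotone operators admits no resolvent splitting on a single copy of the space. One can enlarge the space [14], [12], or assume that one operator is cocoercive [2], but this leads to other algorithms.

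For (3) itself, the classical unconditional stability proofs assume that the $A_j$ commute, which essentially confines them to boxes; see Birkhoff–Varga [1]. The analysis in [9] concerns the scalar test equation, and the energy estimates in [7] are set in a cube. Variants of (3) are used on irregular domains, their stability being examined by Fourier analysis [16]. We know of no previous proof of unconditional stability even in a ball of $\mathbb R^3$.

We show that, in three variables, *convexity can replace commutativity*.

* **Stability** (Theorem 1). For every convex $\Omega\subset\mathbb R^3$, every $\lambda>0$ and $0<\omega\le2$, a step of (3) is a contraction for the norm
$$|(I+\lambda A_2)^{1/2}(I+\lambda A_3)u|_{L^2(\Omega)}.$$
* **The stationary problem** (Theorem 2). If $\Omega$ is also bounded, smooth and uniformly convex, and the data are smooth, then $u^n\to\bar u$ for fixed $\lambda$.
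* **The evolution problem** (Theorem 3). On every bounded convex domain, the algorithm converges to sufficiently regular solutions of (1). For $\omega<2$ the error is $O(\lambda^{1/2})$. It is $O(\lambda|\log\lambda|^{1/2})$ if, in addition, the domain is smooth and uniformly convex and the solution is smooth.
* **The dimension** (Theorem 4). For each $d\ge4$ there is a half-space on which (3) is exponentially unstable for all $\lambda,\omega>0$.

These results concern the discretization in time only, as in the continuous setting of [11, § 3.1].

Convexity is known to give $(A_iu,A_ju)\ge0$. This second order inequality does not control the triple product in (3). Our main tool is an inequality of the third order (Lemma 2). Its proof combines the concavity of the support functions of parallel sections with the expression of area used by Hurwitz [10] for the isoperimetric problem.

Stability is proved in § 1. The stationary and evolution problems are treated in § 2 and § 3, and the counter-example is given in § 4.

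## 1. Unconditional stability

### 1.1. Assumptions and notations

In §§ 1–3 we take $d=3$, with coordinates $(x,y,z)$. The scalar product and norm of $H=L^2(\Omega)$ are $(\cdot,\cdot)$ and $|\cdot|$. The operator $A_j$ is the Friedrichs extension of $-\partial_j^2$ on $C_c^\infty(\Omega)$, and $J_j=(I+\lambda A_j)^{-1}$.

Let $V$ be the completion of $C_c^\infty(\Omega)$ for

$$[v,w]=(v,w)+\lambda(v_y,w_y),\qquad \|v\|^2=[v,v].$$

For $g\in H$ and $w\in V$ we have $[J_2g,w]=(g,w)$, hence $\|J_2g\|\le|g|$. We shall see in Proposition 1 that $J_1$ and $J_3$ are bounded on $V$.

As in [11], we change the unknown to $v^n=(I+\lambda A_3)u^n$. Put

$$N=J_1+J_3-2J_1J_3,\qquad W=\{v\in H: J_3v\in V\}\supset V,$$

and define $K:W\to V$ by

$$[Kv,w]=(Nv,w)+\lambda(\partial_yJ_3v,\partial_yJ_1w),\qquad w\in V. \tag{4}$$

If $u\in H^2\cap H_0^1$, then $N(I+\lambda A_3)u=\lambda J_1(A_1+A_3)u$, so that

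$$K(I+\lambda A_3)u=\lambda J_2J_1Au. \tag{5}$$

The weak form of (3) is therefore the following.

**ALGORITHM.** Given $v^0\in W$, let $T=I-\omega K$ and

$$v^{n+1}=Tv^n+\omega\lambda J_2J_1f^n,\qquad u^n=J_3v^n. \tag{6}$$

**THEOREM 1.** *Let $\Omega\subset\mathbb R^3$ be open and convex, bounded or not. For all $\lambda>0$ and $v\in V$,*

$$[Kv,v]\ge\|Kv\|^2+\lambda|\partial_zJ_3v|^2. \tag{7}$$

*Consequently, for $0<\omega\le2$, the operator $T$ is a contraction of $V$, and*

$$\|Tv\|^2+\omega(2-\omega)\|Kv\|^2+2\omega\lambda|\partial_zJ_3v|^2\le\|v\|^2. \tag{8}$$

In particular, if $v^0\in V$,

$$|u^n|\le\|v^n\|\le\|v^0\|+\omega\lambda\sum_{k<n}|f^k|.$$

### 1.2. Preliminary results

We call $\Omega$ *regular* if it is bounded and equal to $\{\Phi<0\}$, where $\Phi\in C^\infty(\mathbb R^3)$ has a positive definite Hessian. This is what we mean by smooth and uniformly convex. We then set

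$$\mathcal S=\{u\in C^\infty(\overline\Omega):u=0\text{ on }\partial\Omega\}.$$

We denote by $\Omega'$ the projection of $\Omega$ on the $(x,y)$ plane. The chord above $(x,y)\in\Omega'$ is $z_-<z<z_+$. Its midpoint is $c$ and its half-length is $r$.

**LEMMA 1.** *If $\Omega$ is regular, $J_j$ and $A_j^{-1}$ map $C^\infty(\overline\Omega)$ into $\mathcal S$. Moreover $r^2$ is comparable to the distance to $\partial\Omega'$, and $|\nabla z_\pm|\le C/r$.*

*Proof.* We use Whitney's theorem [15]: a smooth function which is even in one variable is a smooth function of the square of that variable and of the other variables.

Near a boundary point where $\Phi_z=0$, the Morse lemma with parameters gives a change of variable $z=Z(x,y,s)$ such that $\Phi=s^2-\sigma(x,y)$, with $\nabla\sigma\ne0$. Thus $z_\pm=Z(x,y,\pm\sqrt\sigma)$. It follows that $c$ and $r^2$ are smooth on $\overline{\Omega'}$, and that $r^2$ is comparable to $\sigma$. This proves the last two assertions.

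For the first, it suffices to take $j=3$. Let $F\in C^\infty(\overline\Omega)$, and let $p\in C^\infty(\mathbb R^3)$ satisfy $p-\lambda p_{zz}=F$ in $\Omega$. The solution which vanishes at the ends of the chords is

$$p-\frac{p(c+r)+p(c-r)}{2\cosh(r/\sqrt\lambda)}\cosh\frac{z-c}{\sqrt\lambda}-\frac{p(c+r)-p(c-r)}{2\sinh(r/\sqrt\lambda)}\sinh\frac{z-c}{\sqrt\lambda},$$

where the arguments $x,y$ are omitted. Both quotients are smooth and even in $r$, so this function belongs to $\mathcal S$. For $A_3^{-1}$, use $1$ and $z-c$ in place of the hyperbolic functions. □

Thus, on a regular domain with smooth $f^n$ and $u^0\in\mathcal S$, all the iterates belong to $\mathcal S$ and (3) holds in the classical sense.

We also recall the Miranda–Talenti inequality (see [6, Chap. 3]): if $\Omega$ is regular,

$$(A_iu,A_ju)\ge0,\qquad u\in\mathcal S. \tag{9}$$

Indeed, on a plane section parallel to the $x_i$ and $x_j$ axes, the integral of $u_{ii}u_{jj}-u_{ij}^2$ is half the boundary integral of the curvature times the squared normal derivative.

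### 1.3. An inequality of the third order

**LEMMA 2.** *Let $\Omega$ be regular, and let $\alpha,\beta\in\mathcal S$ satisfy $\alpha_{zz}=\beta_{xx}$. Then*

$$(\alpha_y,\beta_y)\ge0.$$

*Proof.* Let $\Omega_y$, for $y_0<y<y_1$, be the sections of $\Omega$ parallel to the $(x,z)$ plane. Put $e=(\cos\theta,\sin\theta)$ and $e'=(-\sin\theta,\cos\theta)$, and let $h(\theta,y)$ be the support function of $\Omega_y$ in the direction $e$. The curve $\partial\Omega_y$ is parametrized by

$$\gamma=he+h_\theta e',\qquad \gamma_\theta=\rho e',\qquad \rho=h+h_{\theta\theta}>0.$$

Since $\Omega$ is convex, $h$ is concave in $y$:

$$h_{yy}\le0. \tag{10}$$

*Step 1: two potentials.* By assumption, $\alpha_z\,dx+\beta_x\,dz$ is closed on each section. There is therefore a unique function $m$ such that

$$m_x=\alpha_z,\qquad m_z=\beta_x,\qquad \int_{\partial\Omega_y}m\,ds=0. \tag{11}$$

The forms $m\,dx+\beta\,dz$ and $\alpha\,dx+m\,dz$ are then closed. Hence there is a plane vector field $p$ whose Jacobian matrix with respect to $(x,z)$ is

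$$Dp=\begin{pmatrix}m&\beta\\ \alpha&m\end{pmatrix}.$$

We integrate from a base point depending smoothly on $y$, so that $m$ and $p$ are smooth up to the boundary for $y_0<y<y_1$. The boundary conditions on $\alpha$ and $\beta$ say that $Dp=mI$ on $\partial\Omega_y$.

For a closed plane curve $q(\theta)$, let

$$\mathcal A(q)=\frac12\int_0^{2\pi}\det(q,q_\theta)\,d\theta$$

be its algebraic area. As $\det Dp_y=m_y^2-\alpha_y\beta_y$, Green's formula gives

$$\int_{\Omega_y}\alpha_y\beta_y=\int_{\Omega_y}m_y^2-\mathcal A(p_y\circ\gamma). \tag{12}$$

*Step 2: computation of the area.* Let $P(\theta,y)$ and $M(\theta,y)$ be the values of $p$ and $m$ at the point $\gamma(\theta,y)$ of $\partial\Omega_y$. Since $Dp=MI$ at that point,

$$P_\theta=M\rho e',\qquad p_y\circ\gamma=P_y-M\gamma_y.$$

We have $P_{y\theta}=(M\rho)_ye'$, $\gamma_{y\theta}=\rho_ye'$ and $\det(\gamma_y,e')=h_y$. Expanding the quadratic form $\mathcal A$, we obtain

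$$\begin{aligned}\mathcal A(p_y\circ\gamma)&=\mathcal A(P_y)-\int Mh_y(M\rho)_y\,d\theta+\frac12\int M^2h_y\rho_y\,d\theta\\&=\mathcal A(P_y)-\frac12\int h_y(M^2\rho)_y\,d\theta.\end{aligned} \tag{13}$$

Let $k=P\cdot e$. Since $P_\theta\cdot e=0$, we have $P=ke+k_\theta e'$ and $k+k_{\theta\theta}=M\rho$. By the last condition in (11), $k$ has mean value zero in $\theta$ for every $y$. The same is then true of $k_y$, and Wirtinger's inequality yields

$$\mathcal A(P_y)=\frac12\int(k_y^2-k_{y\theta}^2)\,d\theta\le0. \tag{14}$$

*Step 3: integration in $y$.* We integrate (12) from $y_0+\delta$ to $y_1-\delta$, and integrate the last term of (13) by parts in $y$. This produces the end terms $\frac12\int h_yM^2\rho\,d\theta$.

The two end sections have diameter and perimeter $O(\delta^{1/2})$. On them $M=O(\delta^{1/2})$, by (11). Also $h_y=O(\delta^{-1})$, because $h$ is bounded and concave. The end terms are thus $O(\delta^{1/2})$. Letting $\delta\to0$, we get

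$$(\alpha_y,\beta_y)=\int_\Omega m_y^2+\frac12\int\!\!\int(k_{y\theta}^2-k_y^2)\,d\theta\,dy-\frac12\int\!\!\int h_{yy}M^2\rho\,d\theta\,dy. \tag{15}$$

The three contributions are nonnegative, by (14) and (10). □

*Remark 1.* In the unit ball, take $\alpha=\beta=1-x^2-y^2-z^2$. Then $m=-2xz$, and (15) reads $16\pi/15=0+2\pi/5+2\pi/3$.

### 1.4. Proof of stability

A product of two firmly nonexpansive operators is not firmly nonexpansive in general. The second assertion below says that, for the scalar product $(v_y,w_y)$, the product of $J_3$ and the adjoint of $J_1$ does have this property.

**PROPOSITION 1.** *Let $\Omega\subset\mathbb R^3$ be open and convex. Then $J_1$ and $J_3$ map $V$ into $V$, and for $v,w\in V$,*

$$|\partial_yJ_jv|^2\le(\partial_yJ_jv,v_y),\qquad j=1,3, \tag{16}$$

$$|(v_y,w_y)-2(\partial_yJ_3v,\partial_yJ_1w)|\le|v_y|\,|w_y|. \tag{17}$$

*Proof.* By density, it is enough to take $v,w\in C_c^\infty(\Omega)$.

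Suppose first that $\Omega$ is regular. For $u=J_jv$ we have $(u_y,v_y-u_y)=\lambda(A_2u,A_ju)$, so (16) follows from (9).

Define successively

$$\chi=J_1A_2J_3v,\qquad \psi=A_2^{-1}\chi,\qquad \alpha=A_2^{-1}A_1\chi,\qquad \beta=A_1^{-1}A_3\alpha.$$

These four functions belong to $\mathcal S$ by Lemma 1, which justifies the integrations by parts below. First,

$$(\partial_yJ_3v,\partial_yJ_1w)=(\chi,w)=(\psi_y,w_y). \tag{18}$$

Next, $A_2J_3v=(I+\lambda A_1)\chi$ gives $J_3v=\psi+\lambda\alpha$. Therefore

$$(\psi_y,v_y)=(\chi,v)=(\chi,\psi)+\lambda(\chi,A_3\psi)+\lambda(\chi,\alpha)+\lambda^2(\chi,A_3\alpha).$$

The four scalar products on the right are

$$\begin{aligned}(\chi,\psi)&=|\psi_y|^2,\\ (\chi,A_3\psi)&=(A_2\psi,A_3\psi),\\ (\chi,\alpha)&=(\psi,A_1\chi)=(A_1\psi,A_2\psi),\\ (\chi,A_3\alpha)&=(A_1\chi,\beta)=(A_2\alpha,\beta)=(\alpha_y,\beta_y).\end{aligned}$$

The second and third are nonnegative by (9), and the fourth by Lemma 2. Thus $(\psi_y,v_y)\ge|\psi_y|^2$, that is, $|v_y-2\psi_y|\le|v_y|$. With (18), this proves (17).

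For general $\Omega$, choose regular domains $\Omega_l\subset\Omega$ such that each compact subset of $\Omega$ lies in $\Omega_l$ for $l$ large. They are obtained by rounding inscribed polytopes. It suffices to show that $J_3v\in H_0^1(\Omega)$, and that the functions $\partial_yJ_3v$ computed in $\Omega_l$, extended by zero, converge strongly to the one computed in $\Omega$. The same argument will apply to $J_1w$.

Put $a_\pm=\exp(\mp z_\pm/(2\sqrt\lambda))$, with the value zero at an infinite end. These are convex functions on $\Omega'$, and $a_+a_-<1$. Let $p$ be the decaying solution of $p-\lambda p_{zz}=v$ on the whole $z$ axis. Above and below the support of $v(x,y,\cdot)$ it equals $p_\pm(x,y)e^{\mp z/\sqrt\lambda}$, with $p_\pm$ smooth. The solution on the chord is

$$p-c_+e^{z/\sqrt\lambda}-c_-e^{-z/\sqrt\lambda},\qquad c_\pm=a_\pm^4(p_\pm-c_\mp).$$

It vanishes unless $(x,y)$ lies in a fixed compact subset of $\Omega'$, on which $a_\pm$ are Lipschitz. Hence it belongs to $H_0^1(\Omega)$ and equals $J_3v$.

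Its $y$ derivative, extended by zero and regarded as an element of $L^2(\mathbb R_z)$, depends continuously on $(x,y,a_\pm,\partial_ya_\pm)$, including at $a_\pm=0$. The convex functions $a_\pm$ of $\Omega_l$ converge pointwise to those of $\Omega$. Their gradients are therefore locally uniformly bounded and converge almost everywhere [13, §§ 10, 24, 25]. Dominated convergence completes the proof. □

*Proof of Theorem 1.* Let $Y$ be the closure of $\partial_yV$ in $H$. For $v\in V$, (16) allows us to define $Lv\in Y$ by

$$(Lv,w_y)=(\partial_yJ_3v,\partial_yJ_1w),\qquad w\in V.$$

Then (17) means $|v_y-2Lv|\le|v_y|$, or

$$(Lv,v_y)\ge|Lv|^2. \tag{19}$$

For $N$ we use the two-operator argument of [11]. We have $I-2N=(2J_1-I)(2J_3-I)$. The first factor is a contraction of $H$, and $|(2J_3-I)v|^2=|v|^2-4\lambda|\partial_zJ_3v|^2$. Hence

$$(Nv,v)\ge|Nv|^2+\lambda|\partial_zJ_3v|^2,\qquad v\in H. \tag{20}$$

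Now $[Kv,w]=(Nv,w)+\lambda(Lv,w_y)$, so that

$$\|Kv\|^2\le|Nv|^2+\lambda|Lv|^2.$$

Adding (20) and $\lambda$ times (19) gives (7). Expanding $\|v-\omega Kv\|^2$ gives (8). □

## 2. The stationary case

The fixed point $(I+\lambda A_3)\bar u$ of (6) does not in general belong to $V$, because $\bar u_{zz}$ need not vanish on the boundary. We therefore cannot apply (8) directly to the error, and we first approximate it by elements of $V$.

### 2.1. Boundary layer estimates

Let $P_\varepsilon=(I+\varepsilon A_3)^{-1}$, with $0<\varepsilon\le\frac12$.

**LEMMA 3.** *If $\Omega$ is convex and $g\in H^2\cap H_0^1$, then*

$$|\partial_y(g-P_\varepsilon g)|^2\le\varepsilon|A_2g|\,|A_3g|. \tag{21}$$

*If $\Omega$ is regular and $g\in\mathcal S$, then*

$$|\partial_y(g-P_\varepsilon g)|\le C\varepsilon^{3/4}|\log\varepsilon|^{1/2}, \tag{22a}$$

$$|A_3(g-P_\varepsilon g)|\le C\varepsilon^{1/4}, \tag{22b}$$

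$$|(A_3(g-P_\varepsilon g),w)|\le C\varepsilon^{3/8}|w_y|,\qquad w\in V, \tag{22c}$$

*where $C$ depends only on $\Omega$ and on a bound for $g$ in $C^4(\overline\Omega)$.*

*Proof.* Put $F=A_3g$ and $G=P_\varepsilon F$. Then $g-P_\varepsilon g=\varepsilon G$ and $A_3(g-P_\varepsilon g)=F-G$. By (16), with $\varepsilon$ in place of $\lambda$,

$$|\partial_y(g-P_\varepsilon g)|^2\le(g_y,\partial_y(g-P_\varepsilon g))=\varepsilon(A_2g,G),$$

which gives (21).

In the regular case, let

$$E=e^{-(z_+-z)/\sqrt\varepsilon}+e^{-(z-z_-)/\sqrt\varepsilon}.$$

The maximum principle on each chord gives the pointwise bounds

$$|F-G|\le C(\varepsilon+E),\qquad |G_z(z_\pm)|\le C\varepsilon^{-1/2}\tanh(r/\sqrt\varepsilon). \tag{23}$$

The first of these implies (22b).

The function $G_y$ solves $(1-\varepsilon\partial_z^2)G_y=F_y$, with end values $-G_z(z_\pm)\partial_yz_\pm$. By Lemma 1, (23) and the maximum principle,

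$$\int_{z_-}^{z_+}G_y^2\,dz\le C+C\varepsilon^{-1/2}\min(r^{-2},\varepsilon^{-1}).$$

Since $r^2$ is comparable to the distance to $\partial\Omega'$, the integral of this bound over $\Omega'$ is $O(\varepsilon^{-1/2}|\log\varepsilon|)$. This proves (22a).

Finally, $E\le2\exp(-\operatorname{dist}(\cdot,\partial\Omega)/\sqrt\varepsilon)$. On a chord $y_-<y<y_+$ parallel to the $y$ axis, uniform convexity bounds the distance to $\partial\Omega$ from below by a constant times $(y-y_-)(y_+-y)$. Hence $\int|F-G|\,dy\le C\varepsilon^{1/4}$ on every such chord. As $\int_\Omega|F-G|\le C\varepsilon^{1/2}$, we get

$$\int\!\!\int\Big(\int|F-G|\,dy\Big)^2dx\,dz\le C\varepsilon^{3/4}.$$

On each of these chords, $\sup|w|^2\le C\int w_y^2\,dy$, and (22c) follows. □

### 2.2. Convergence

**THEOREM 2.** *Let $\Omega\subset\mathbb R^3$ be regular, $f^n=f\in C^\infty(\overline\Omega)$ and $u^0\in\mathcal S$. For every $\lambda>0$ and $0<\omega\le2$, the sequence defined by (3) converges strongly in $L^2(\Omega)$ to the solution $\bar u$ of (2).*

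*Proof.* Constants may depend on $\lambda$ in this proof. By elliptic regularity, $g=u^0-\bar u\in\mathcal S$. With $e=(I+\lambda A_3)g$, formulas (5) and (6) give

$$u^n-\bar u=J_3T^ne.$$

Let $e_\varepsilon=P_\varepsilon e=P_\varepsilon g+(\lambda/\varepsilon)(g-P_\varepsilon g)$. Then $e_\varepsilon\in V$, $e_\varepsilon\to e$ in $H$, and

$$\|e_\varepsilon\|\le C\varepsilon^{-1/4}|\log\varepsilon|^{1/2},\qquad \|K(e-e_\varepsilon)\|\le C\varepsilon^{3/8}. \tag{24}$$

The first bound comes from (22a). For the second, we write (4) as

$$[K(e-e_\varepsilon),w]=\big((I+\lambda A_3)(g-P_\varepsilon g),N^*w\big)+\lambda\big(\partial_y(g-P_\varepsilon g),\partial_yJ_1w\big).$$

The operator $N^*=J_1+J_3-2J_3J_1$ is bounded on $V$ by (16). It remains to apply (22a), (22c) and $|g-P_\varepsilon g|\le C\varepsilon$.

Put $d_1=e_{1/2}$ and $d_i=e_{2^{-i}}-e_{2^{1-i}}$ for $i\ge2$. Since $T^n=I-\omega\sum_{k<n}T^kK$ on $W$, (24) shows that $T^ne=\sum_iT^nd_i$ in $H$ for each $n$. By (7), (8) and (24),

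$$\lambda|\partial_zJ_3T^nd_i|^2\le\|T^nKd_i\|\,\|T^nd_i\|\le\|Kd_i\|\,\|d_i\|\le C\,2^{-i/8}\sqrt i,$$

uniformly in $n$. For fixed $i$, the left side is summable in $n$ by (8), and so tends to zero. Poincaré's inequality on the chords and dominated convergence give

$$|u^n-\bar u|\le C\sum_i|\partial_zJ_3T^nd_i|\longrightarrow0.\qquad\square$$

## 3. Application to the evolution equation

We set $t_n=n\omega\lambda$ and $f^n=f(t_n)$. We start from $u^0=u(0)$, that is, from $v^0=(I+\lambda A_3)u(0)$.

**THEOREM 3.** *Let $\Omega\subset\mathbb R^3$ be bounded and convex, and let the solution of (1) satisfy*

$$u\in C^1([0,t_*];H^2\cap H_0^1)\cap C^2([0,t_*];H).$$

*Fix $0<\omega\le2$, and let $E_\lambda=\max_{t_n\le t_*}|u^n-u(t_n)|$. As $\lambda\to0$:*

(i) *$E_\lambda\to0$;*

(ii) *if $\omega<2$, then $E_\lambda=O(\lambda^{1/2})$;*

(iii) *if $\omega<2$, $\Omega$ is regular and $u\in C^\infty([0,t_*]\times\overline\Omega)$, then $E_\lambda=O(\lambda|\log\lambda|^{1/2})$.*

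*Proof.* Take $\varepsilon=\lambda^2$ and $g(t)=u(t)-u(0)$. We introduce

$$b(t)=\lambda A_3(I-P_\varepsilon)g(t),\qquad \tilde v(t)=(I+\lambda A_3)u(t)-b(t),$$

and the two quantities

$$\eta=\sup_t\big(|\partial_y(I-P_\varepsilon)g|+|\partial_y(I-P_\varepsilon)u'|\big),\qquad \delta=\sup_t|(I-P_\varepsilon)A_3g|.$$

The derivative $\tilde v'=u'+(\lambda/\varepsilon)(I-P_\varepsilon)u'$ is continuous with values in $V$. Hence $e^n=v^n-\tilde v(t_n)$ belongs to $V$, and $e^0=0$. From (1), (5) and (6),

$$e^{n+1}=Te^n+\omega Kb(t_n)-\int_{t_n}^{t_{n+1}}\big(\tilde v'(t)-J_2J_1u'(t_n)\big)\,dt. \tag{25}$$

For $t_n\le t\le t_{n+1}$ we have

$$\begin{aligned}\|\tilde v'(t)-u'(t)\|&\le C\lambda+\lambda^{-1/2}\eta,\\ \|u'(t)-u'(t_n)\|&\le C\lambda,\\ \|(I-J_2J_1)u'(t_n)\|&\le C\lambda.\end{aligned}$$

The first bound follows from the expression of $\tilde v'$. The second uses $|\varphi_y|^2\le|\varphi|\,|A_2\varphi|$. The third uses $(I-J_2J_1)\varphi=\lambda J_2(A_2\varphi+J_1A_1\varphi)$.

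Moreover $J_3b=(I-J_3)(I-P_\varepsilon)g$. By (4) and (16),

$$\|Kb-J_2Nb\|\le2\lambda^{1/2}\eta.$$

Thus (25) becomes

$$e^{n+1}=Te^n+\omega J_2Nb(t_n)+r^n,\qquad \|r^n\|\le C\lambda(\lambda+\lambda^{-1/2}\eta). \tag{26}$$

Now $\|J_2Nb\|\le|b|\le\lambda\delta$, and $u^n-u(t_n)=J_3(e^n-b(t_n))$. Theorem 1 gives

$$E_\lambda\le C(\lambda+\lambda^{-1/2}\eta+\delta).$$

By (21), $\eta=O(\lambda)$. Also $\delta\to0$, since $A_3g(t)$ stays in a compact subset of $H$. This proves (i).

When $\omega<2$, the terms $J_2Nb(t_n)$ can be summed in squares. For $e\in V$ and $b\in H$, put

$$q=Ke-J_2Nb,\qquad S^2=|N(e-b)|^2+\lambda|Le|^2.$$

Then $[q,w]=(N(e-b),w)+\lambda(Le,w_y)$. Hence $\|q\|\le S$, and $[q,e]\ge S^2-S|b|$ by (19) and (20). Consequently

$$\|e-\omega q\|^2\le\|e\|^2-\omega(2-\omega)S^2+2\omega S|b|\le\|e\|^2+\frac{\omega}{2-\omega}|b|^2.$$

Using this in (26), we find by induction

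$$\|e^n\|\le\Big(\frac\omega{2-\omega}\sum_{k<n}|b(t_k)|^2\Big)^{1/2}+\sum_{k<n}\|r^k\|,$$

and therefore

$$E_\lambda\le C(\lambda+\lambda^{-1/2}\eta+\lambda^{1/2}\delta).$$

This proves (ii). In case (iii), estimates (22a) and (22b) give $\eta=O(\lambda^{3/2}|\log\lambda|^{1/2})$ and $\delta=O(\lambda^{1/2})$. □

## 4. A counter-example in four variables

Theorem 1 covers every half-space of $\mathbb R^3$. In higher dimensions there are growing boundary modes. We find them by a normal mode analysis in the manner of [8].

**THEOREM 4.** *For each $d\ge4$ there are a half-space $\Omega\subset\mathbb R^d$ and a constant $c>0$ with the following property. For every $\lambda>0$ there is $u^0\ne0$ such that, for every $\omega>0$, the iterates of (3) with $f^n=0$ belong to $H_0^1\cap\bigcap_mH^m$ and satisfy*

$$|u^n|\ge(1+c\omega)^n|u^0|.$$

*Moreover $\|u^0\|_{H^m}\le C_m\lambda^{-m/2}|u^0|$ for $\lambda\le1$.*

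On a fixed time interval the growth is thus exponential in $1/\lambda$, and no loss of finitely many derivatives can compensate for it.

### 4.1. A limiting determinant

For $\operatorname{Re}\mu<0$, the equation

$$\eta^4(\eta-1)^2=\mu \tag{27}$$

has six simple roots, none of them real. Exactly three, $\eta_1,\eta_2,\eta_3$, lie in the upper half-plane: this holds by conjugation for real $\mu$, and then by continuity. Put $\eta_4=\frac12$. Let $D(\mu)$ be the determinant with rows

$$\big(1,\ \eta_i^2,\ \eta_i^4,\ \eta_i^4(\eta_i-\tfrac12)^2\big),\qquad 1\le i\le4,$$

divided by the Vandermonde determinant of the $\eta_i$. It is holomorphic for $\operatorname{Re}\mu<0$.

**LEMMA 4.** *$D$ has an isolated zero $\mu_0$ with $\operatorname{Re}\mu_0<0$.*

*Proof.* Let $\sigma_1,\sigma_2,\sigma_3$ be the elementary symmetric functions of $\eta_1,\eta_2,\eta_3$, and let

$$\Pi=\sigma_1\sigma_2-\sigma_3=\prod_{i<j\le3}(\eta_i+\eta_j).$$

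Expanding the determinant gives

$$D=\Pi\Big(\sigma_3+\frac{\sigma_2}2+\frac{\sigma_1}4-\frac18\Big)-\sigma_2\Big(\sigma_3+\frac{\sigma_2}2\Big). \tag{28}$$

As $\mu\to-\infty$, the term $\Pi\sigma_3$ has exact order $|\mu|$ and the others are $O(|\mu|^{5/6})$. So $D$ is not identically zero.

For a complex parameter $\zeta$, put

$$a=\frac{1+\zeta^2}{1+\zeta^3},\qquad \mu=a^4(1-a)^2,\qquad \eta_3=\zeta a,$$

and let $\eta_1,\eta_2$ be the roots of $\eta^2-(1-a)\eta-a(1-a)=0$. The polynomial $\eta^2(\eta-1)$ takes the same value at $a,\eta_1,\eta_2$, and the opposite value at $\eta_3$. These numbers therefore solve (27). For them,

$$\sigma_1=1-a+\zeta a,\qquad \sigma_2=a(1-a)(\zeta-1),\qquad \sigma_3=-\zeta a^2(1-a).$$

The right side of (28) becomes $\Pi\,Q(\zeta)/(8(1+\zeta^3)^3)$, where

$$Q(\zeta)=5\zeta^9-10\zeta^8+12\zeta^7-13\zeta^6+10\zeta^5-6\zeta^4+7\zeta^3+2\zeta+1.$$

At $\zeta_0=-0.4138+0.6974i$, direct evaluation gives

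$$|Q(\zeta_0)|<0.0013,\qquad |Q'(\zeta_0)|>16.$$

Since $Q'/Q$ is the sum of the nine terms $(\zeta-\text{root})^{-1}$, there is a root $\zeta$ within $9|Q(\zeta_0)/Q'(\zeta_0)|<10^{-3}$ of $\zeta_0$.

In this disk $|da/d\zeta|<2$, so $|a-(0.442-0.382i)|<0.003$. It follows that $\eta_1,\eta_2,\eta_3$ are within $0.02$ of

$$0.94+0.24i,\qquad -0.38+0.14i,\qquad 0.08+0.47i.$$

They are therefore the three roots in the upper half-plane. Finally $\arg\mu=4\arg a+2\arg(1-a)$ lies between $-97^\circ$ and $-92^\circ$, so $\operatorname{Re}\mu<0$. □

### 4.2. Proof of Theorem 4

A dilation reduces the problem to $\lambda=1$, and also accounts for the last assertion of the theorem. Let first $d=4$. We take

$$\Omega=\{\nu\cdot x>0\},\qquad \nu=(\varepsilon,1,\varepsilon,\varepsilon),\qquad (k_1,k_2,k_3,k_4)=(1,\tfrac12,0,0),$$

and $\xi_j=-R\nu_jk_j$, with $R>0$. On the function $\exp i(\xi+R\eta\nu)\cdot x$, the differential operator $A_j$ acts as multiplication by $R^2\nu_j^2p_j(\eta)$, where $p_j=(\eta-k_j)^2$.

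Put $q_j=p_j+(R\nu_j)^{-2}$ and $\Lambda=(R\varepsilon)^6\mu$. This exponential solves

$$(I+A_1)(I+A_2)(I+A_3)(I+A_4)U=\Lambda AU \tag{29}$$

if and only if

$$q_1q_2q_3q_4=\mu\big(p_2+\varepsilon^2(p_1+p_3+p_4)\big). \tag{30}$$

For $\operatorname{Re}\mu<0$, equation (30) has no real root. As before, it has exactly four roots in the upper half-plane.

Let $U$ be a linear combination of the four corresponding decaying exponentials. The successive solves in (3) require that

$$U,\quad (I+A_4)U,\quad (I+A_3)(I+A_4)U,\quad (I+A_2)(I+A_3)(I+A_4)U$$

vanish on $\partial\Omega$. If the four roots are distinct, a nonzero such $U$ exists when the determinant with rows $(1,q_4,q_3q_4,q_2q_3q_4)$, evaluated at these roots, is zero.

Let $\varepsilon\to0$ and $R\varepsilon\to\infty$. Equation (30) tends to

$$(\eta-\tfrac12)^2\big(\eta^4(\eta-1)^2-\mu\big)=0.$$

Its four upper roots therefore tend to the distinct numbers $\eta_1,\eta_2,\eta_3,\frac12$. The boundary determinant, divided by the Vandermonde determinant, is holomorphic in $\mu$ and tends to $D$ uniformly near $\mu_0$.

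Choose a small closed disk centered at $\mu_0$, contained in the open left half-plane, in which $D$ has no other zero. By Rouché's theorem, we can fix $\varepsilon$ and $R$ so that the boundary determinant has a zero in this disk. By (29), one step of (3) multiplies the corresponding $U$ by $1-\omega/\Lambda$, and

$$|1-\omega/\Lambda|\ge1+\omega\operatorname{Re}(-1/\Lambda)\ge1+c\omega,$$

with $c>0$ uniform over the disk.

The same application of Rouché's theorem works for all $\xi'$ in a small neighborhood of $\xi$ in $\xi+\nu^\perp$. We choose the zero and a normalized mode $U_{\xi'}$ measurably, and set $u^0=\int U_{\xi'}\,d\xi'$. The frequencies are bounded and the decay in $\nu\cdot x$ is uniformly exponential. Hence $u^0$, its iterates and the intermediate stages belong to every $H^m$ and vanish on the boundary. Plancherel's theorem in the tangential variables gives the stated growth.

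For $d>4$, take $\nu_j=\xi_j=0$ when $j>4$. For $\xi'$ near $\xi$, the additional operators $A_j$ act as small nonnegative scalars. They perturb (30) only slightly, and the argument is unchanged. □

## 5. Conclusion

For the heat equation, the three properties which [11] established for two operators extend to the three-variable Douglas–Gunn algorithm on convex domains, under the regularity assumptions of Theorems 2 and 3. Stability itself requires only convexity. The reason is the geometric identity (15), and Theorem 4 shows that convexity is no longer sufficient with four variables.

We have not treated discretization in space. A staircase approximation of a convex domain is not convex, so Theorem 1 does not by itself imply stability of the seven-point scheme uniformly in the mesh size. We also do not know whether Theorem 2 holds on every bounded convex domain for every $f\in L^2$.
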